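# Sparsity of the maximum likelihood estimator of a bivariate log-concave density

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-concave maximum likelihood estimator exists and is unique, and its logarithm is a tent function with a possible knot at each of the $n$ observations. Computations suggest that it is much simpler than this description allows. We prove this for samples from a log-concave density in the plane.

For every such density, the estimator has only $o_p(n)$ knots. Moreover, at most $n^{1/3}\log^9 n$ of its affine pieces are needed to contain all but $o_p(n)$ of the observations. The exponent $1/3$ cannot be lowered if the true density is strongly log-concave on some disc, as every Gaussian density is. If the true log density is piecewise affine with polyhedral support, then $\log^{13}n$ pieces suffice.

## 1 Introduction

### 1.1 Motivation

Let $X_1,\dots,X_n$ be an independent sample from a density $f_0$ on $\mathbb R^d$, where $n>d$. The main theorem of Cule (2009, Theorem 2.10; see also Cule, Samworth and Stewart, 2010) states that, with probability one, a unique log-concave density $\hat f_n$ maximizes the likelihood. Its proof also identifies the estimator. The convex hull of the data is divided into polytopes with vertices at observations, and $\log\hat f_n$ is affine on each.

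We call the maximal such polytopes *cells*, and their vertices *knots*. The theorem allows every observation to be a knot, and in the plane it allows almost $2n$ cells. Cule (2009, Section 3.6.2) reports that far fewer cells are found in practice. Our aim is to strengthen the structural conclusion of the theorem accordingly, when $d=2$ and $f_0$ is log-concave.

### 1.2 Results on the log-concave maximum likelihood estimator

Existence and uniqueness were extended by Dümbgen, Samworth and Schuhmacher (2011) to all distributions with a finite mean that are not supported on a hyperplane. Rates of convergence were obtained by Kim and Samworth (2016) for $d\le3$, and by Kur, Dagan and Rakhlin (2019) for $d\ge4$. Feng, Guntuboyina, Kim and Samworth (2021) proved nearly parametric rates at piecewise affine log densities for $d=2,3$. Rates alone do not limit the number of cells, since a function with many pieces can be close to one with few.

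The subdivision itself was studied by Robeva, Sturmfels and Uhler (2019). They showed that every regular subdivision of a point set occurs for suitable weights on the points.

For $d=1$, sparsity was observed by Dümbgen and Rufibach (2009). Balabdaoui, Rufibach and Wellner (2009) bounded the distance between neighbouring knots from above, which is the opposite direction to ours. In univariate convex regression, knots can be counted through the degrees of freedom (Meyer and Woodroofe, 2000). That approach is not available in the plane, where heights at the knots cannot be varied independently without breaking cells.

We know of no earlier bound of smaller order than $n$ for the number of knots when $d\ge2$.

### 1.3 Outline

Section 2 states the main theorem and collects preliminaries. The idea of the proof is as follows. Suppose that the cell containing a point $x$ is small. At any larger scale, holding about $k$ observations, we can usually create a cell of that scale around $x$ by moving $O(k^{1/2})$ observations. This changes probabilities only by a constant factor. Since the cell containing $x$ cannot belong to many scales at once, small cells must be unlikely.

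There are two difficulties. The shape of the region in which we move observations depends on the data, and this is dealt with in Section 3. The move may also alter that shape, and Section 4 shows that this is rare. Section 5 completes the proof.

Several of the tools adapt familiar ideas.

- Lemma 2.4 is the usual property of Macbeath regions (see Bárány and Larman, 1988).
- Lemma 2.5 uses the centred sections of Caffarelli (1996).
- Proposition 3.1 is in the spirit of bounds for greedy lattice animals (Cox, Gandolfi, Griffin and Kesten, 1993).
- Modification at bounded cost is the finite energy method of percolation (Newman and Schulman, 1981).
- The first step of Proposition 4.5 resembles the antichain argument of Erdős (1945).

## 2 Structure of the estimator

### 2.1 Basic definitions

From now on $d=2$, and $f_0=e^{-\psi_0}$ is a fixed log-concave density with distribution $P_0$. We write $|G|$ for the area of $G$, $N(G)$ for the number of observations in $G$, and $d_H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$. The *discrepancy* of a set $T$ is
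$$\operatorname{disc}(T)=\sup\{|N(G)-nP_0(G)|:G\subseteq T\text{ convex}\}.$$

Convex functions are closed and may take the value $+\infty$. For a sample $X$, put $\chi[X]=\sum_i\chi(X_i)$. The *fit* of $X$ is $\psi=-\log\hat f_n$. It minimizes $\chi[X]$ over convex $\chi$ with $\int e^{-\chi}=1$.

For $x$ in the interior of the domain of a convex function $\chi$, define
$$\Delta_\chi(y)=\chi(x+y)+\chi(x-y)-2\chi(x),\qquad D_h(\chi,x)=\{y:\Delta_\chi(y)\le h\}.$$
We call $D_h$ a *section*, and omit arguments that are clear from the context.

The function $\Delta_\chi$ is even and convex, and $\Delta_\chi(\lambda y)\le\lambda\Delta_\chi(y)$ for $0\le\lambda\le1$. Hence, if $0<\Delta_\chi(y)=h<\infty$, then $y$ is a boundary point of $D_h$. On $x+D_h$, the function $\chi$ exceeds any supporting affine function at $x$ by at most $h$. In particular, $\chi$ is affine on $x+D_0$.

### 2.2 Main theorem

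**Theorem 2.1.** *Let $X_1,X_2,\dots$ be independent observations from a log-concave density $f_0$ on $\mathbb R^2$.*

*(a) There is a collection of at most $n^{1/3}\log^9n$ cells of $\hat f_n$ whose interiors have total $P_0$-probability $1-o_p(1)$ and contain all but $o_p(n)$ of the observations. In particular, the numbers of knots and of cells are both $o_p(n)$.*

*(b) Suppose that the support of $f_0$ is polyhedral, and that $\log f_0$ is the minimum of finitely many affine functions on it. Then (a) holds with $\log^{13}n$ in place of $n^{1/3}\log^9n$.*

*(c) Suppose that $\psi_0-\alpha\|\cdot\|^2$ is convex on a closed disc $G$ in the interior of the support, for some $\alpha>0$. Then any collection of at most $n^{1/3}/\log n$ cells contains only $o_p(n)$ of the observations in $G$.*

We use the following published results.

**(K1)** We have $\mathbb E\,d_H^2(\hat f_n,f_0)=O(n^{-2/3}\log n)$ (Kim and Samworth, 2016, Theorem 5). In case (b), this improves to $O(n^{-1}\log^{9/2}n)$ (Feng et al., 2021, Theorem 2).

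**(K2)** For every ellipse $T$, $\mathbb E\operatorname{disc}(T)\le C(n|T|)^{1/2}$, where $C$ depends only on $\sup f_0$. This is the bracketing maximal inequality, applied with the $L_2$ bracketing entropy bound $C/\epsilon$ for convex subsets of a disc (van der Vaart and Wellner, 1996, Corollary 2.7.9 and Theorem 2.14.2).

**(K3)** Let $\xi$ be a function of independent variables, and let $\xi_i'$ be its value when the $i$th is replaced by an independent copy. Put $V^+=\sum_i\mathbb E'(\xi-\xi_i')_+^2$, where $\mathbb E'$ averages over the copies. Then $\|(\xi-\mathbb E\xi)_+\|_q\le C_q\|(V^+)^{1/2}\|_q$ for $q\ge2$ (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2).

**(K4)** For fixed $0<s\le t$, the maximal operator over $s\times t$ rectangles of all orientations has norm at most $C\log^{1/2}(2t/s)$ on $L_2(\mathbb R^2)$ (Córdoba, 1977).

### 2.3 Technical preliminaries

We prove (a) and (b) together. Let $\rho_n=n^{-1/3}\log n$ in case (a), and $\rho_n=n^{-1/2}\log^3n$ in case (b). By (K1), the event $\mathscr E=\{d_H(\hat f_n,f_0)\le\rho_n\}$ has probability tending to one. Set
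$$\tau=\rho_n\log^2n,\qquad k_-=(\tau\log n)^{-2}.$$
We consider scales $k\in[k_-,k_-\log n]$, and put $m=\lceil k^{1/2}\rceil$. Uniformly over these scales,
$$m\tau\to0,\qquad k/n\to0,\qquad k/n^{1/2}\to\infty.\tag{2.1}$$

Fix a convex body $Q$ in the interior of the support. Constants $c,C>0$ may depend on $f_0$ and $Q$, and further dependence is shown by subscripts. Throughout, $n$ is sufficiently large.

**Lemma 2.2.** *Let $\psi$ be the fit of $X$.*

*(i) If $e^{-\chi}$ is a log-concave density, then $\chi[X]-\psi[X]\ge n\,d_H^2(e^{-\chi},e^{-\psi})$.*

*(ii) If $\ell$ is affine and $g=(\ell-\psi)_+$, then $g[X]\ge n\int ge^{-\psi}$.*

*Proof.* For (i), compare $e^{-\psi}$ with the normalized geometric mean of the two densities. The normalizing constant is $1-d_H^2/2$.

For (ii), the function $\psi+tg=(1-t)\psi+t\max(\psi,\ell)$ is convex for $t\in[0,1]$. The fit minimizes $\chi[X]+n\int e^{-\chi}$ over all convex $\chi$. Differentiate at $t=0$. □

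Call a convex function $\chi$ *admissible* if $e^{-\chi}$ is a density that vanishes outside the support of $f_0$ and satisfies $d_H(e^{-\chi},f_0)\le2\rho_n$.

**Lemma 2.3.** *There is a compact set $Q'$ in the interior of the support with the following properties. Every admissible $\chi$ satisfies $|\chi|\le C$ on $Q'$. For $x\in Q$, the section $D_1(\chi,x)$ contains the centred disc of radius $c$ and lies in that of radius $C$, and $x+0.95D_1(\chi,x)\subseteq Q'$.*

*Proof.* Hellinger convergence gives almost everywhere convergence along subsequences. By Rockafellar (1997, Theorem 10.8), admissible functions therefore converge to $\psi_0$ uniformly on compact subsets of the interior of the support. This gives the inner disc.

With $f=e^{-\chi}$, the Cauchy–Schwarz inequality gives
$$1\ge\int\{f(x+y)f(x-y)\}^{1/2}dy\ge e^{-1/2}f(x)|D_1|.$$
A convex set of bounded area that contains a fixed disc has bounded diameter. Finally, $x+0.95D_1$ lies in a bounded part of $0.05Q+0.95\operatorname{supp}f_0$. We take the closure of this part as $Q'$. □

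**Lemma 2.4.** *Let $D=D_h(\chi,x)$ and $D'=D_{h'}(\chi,x')$ have the same finite positive area. If $x+D/8$ meets $x'+D'/8$, then $D\subseteq CD'$ and $D'\subseteq CD$.*

*Proof.* Subtract a supporting affine function at $x$, so that $0\le\chi\le h$ on $x+D$. If $z\in x+D/2$ and $y\in D/2$, the second difference at $z$ in direction $y$ is at most $2h$. Thus $D_h(z)\supseteq D/4$. If $z\in x+D/8$, we may exchange $x$ and $z$, and obtain $D_h(z)\subseteq4D$.

Take $z$ in the intersection and suppose that $h\le h'$. Then $D\subseteq4D_{h'}(z)\subseteq16D'$. Equality of areas gives the reverse inclusion, with a larger constant. □

**Lemma 2.5.** *Let $\psi$ be a fit, $x$ an interior point of its domain, and $h>0$. There is an affine $\ell$ such that $g=(\ell-\psi)_+$ is at most $3h$, vanishes outside $x+4D_h$, and is at least $h/2$ on $x+D_h/6$.*

*Proof.* Take $x=0$. Among affine $\ell$ with $\ell(0)=\psi(0)+h$, minimize $\int(\ell-\psi)_+$. As a function of the slope, this integral is coercive and differentiable, with gradient $\int_Sy\,dy$, where $S=\{\ell\ge\psi\}$. At the minimum, $S$ has centroid $0$, and hence $-S\subseteq2S$.

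The function $u=\ell-\psi$ is concave, with $u(y)+u(-y)=2h-\Delta_\psi(y)$. For $y\in S$ we have $u(-y/2)\ge0$, so $h=u(0)\ge u(y)/3$. Also $\Delta_\psi(y/2)\le2h$, so $y\in4D_h$. For $y\in D_h$ we have $u(y)\ge h-3h$, so $u(y/6)\ge5h/6-2h/6=h/2$. □

## 3 A uniform law along sections

### 3.1 Discrepancy of sections

Let $\psi$ be the fit of the sample, and work on $\mathscr E$. The area of $D_h(x)$ is continuous in $h\ge0$, and $|D_1(x)|\ge a_*$ on $Q$ for a constant $a_*>0$. For $|D_0(x)|<a\le a_*$, let $h(x,a)>0$ be the smallest height at which the section has area $a$, and call this section $D(x,a)$.

Put $a=100k/n$ and $Q_a=\{x\in Q:|D_0(x)|<a\}$. A union bound over all ellipses would lose a logarithmic factor in the next result, which we cannot afford.

**Proposition 3.1.** *We have*
$$\mathbb E\Big[\mathbb 1_{\mathscr E}\int_{Q_a}\operatorname{disc}\big(x+4000D(x,a)\big)\,dx\Big]\le Ck^{1/2}.$$

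*Proof.* We approximate the sections by a forest of ellipses, and then bound all forests at once.

*Step 1: the forest.* The affine group acts transitively on ellipses with compact stabilizers, so the space of ellipses has an invariant Riemannian metric. If two ellipses each lie in the concentric $\lambda$-dilate of the other, where $\lambda\ge2$, their distance is at most $C\log\lambda$. Conversely, bounded distance implies such inclusions with bounded $\lambda$. Fix a maximal $1$-separated set $\mathscr N$. By homogeneity, a ball of radius $r$ contains at most $e^{C(r+1)}$ of its elements.

Let $a_j=2^ja$ for $0\le j\le J$, where $a_J\in(a_*/2,a_*]$. For $x\in Q_a$, let $w_j(x)\in\mathscr N$ be nearest to the John ellipse of $x+D(x,a_j)$. Successive sections are nested and have area ratio two. Thus $w_j(x)$ and $w_{j+1}(x)$ are within a constant distance $r_1$.

A maximal disjoint family of sets $x+D(x,a_j)/8$ has at most $C/a_j$ members. By Lemma 2.4,
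$$\#\{w_j(x):x\in Q_a\}\le C/a_j.\tag{3.1}$$
Let $\mathscr N_j$ be the deterministic set of all possible values of $w_j(x)$. Lemma 2.3 gives $\#\mathscr N_J\le C$, and hence $\#\mathscr N_0\le C^{J+1}\le n^C$.

A *tree of height $j$* consists of sets $\mathscr T_i\subseteq\mathscr N_i$ for $0\le i\le j$, with a single root at level $j$. Each other node is assigned a parent at the next level, within distance $r_1$, and every node above level zero has a child. A node has at most a constant number $C_1$ of possible children. By choosing parents and repeatedly deleting childless nodes above level zero, we make the ellipses $w_j(x)$ into a forest of trees of height $J$. Its leaves are all the $w_0(x)$.

For $w\in\mathscr N_0$, let $T_w$ be its concentric dilate by a constant large enough that $T_{w_0(x)}\supseteq x+4000D(x,a)$. Put $Y_w=k^{-1/2}\operatorname{disc}(T_w)$. By (K2), $\mathbb EY_w\le C_0$ for a constant $C_0\ge1$.

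*Step 2: fluctuations.* Suppose that $|T_w\cap T_{w'}|\ge a/s$, where $s\ge2$. In coordinates making $T_w$ the unit disc, $T_{w'}$ has width at least $c/s$, and therefore length at most $Cs$. So $w'$ is within distance $C\log s$ of $w$, which leaves at most $s^C$ choices. Taking $s$ to be $2$ plus a small power of $l$, we obtain
$$\sum_{w,w'\in L}|T_w\cap T_{w'}|\le Ca\,l^{2-c}\qquad\text{whenever }L\subseteq\mathscr N_0,\ \#L=l.\tag{3.2}$$

Let $\xi$ be a maximum of variables of the form $\sum_{w\in L}Y_w-b_L$, over a deterministic collection of sets $L$ of size $l$ and constants $b_L$. Let $F=\sum_{w\in L}\mathbb 1_{T_w}$ for a maximizing $L$. Replacing $X_i$ by $X_i'$ lowers $\xi$ by at most $k^{-1/2}\{F(X_i)+F(X_i')\}$. By (3.2),
$$V^+\le\frac2k\sum_{w,w'\in L}(N+nP_0)(T_w\cap T_{w'})\le Cl^{2-c}+\frac{2l^2W}{k},$$
where $W$ is the maximum of $\{(N-2nP_0)(T_w\cap T_{w'})\}_+$ over all pairs in $\mathscr N_0$.

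Since $\mathbb Ee^{N(G)-2nP_0(G)}\le1$ for every $G$, we have $\|W\|_q\le C_q\log n$. Also $l\le n^C$ and $k\ge n^{1/2}$. Hence (K3) gives a constant $\gamma\in(0,1)$ such that, for every $q\ge2$,
$$\|(\xi-\mathbb E\xi)_+\|_q\le C_ql^{1-\gamma}.\tag{3.3}$$

*Step 3: induction on the height.* For a constant $K\ge2C_0C_1$, give a tree of height $j$ the score
$$\sum_{w\in\mathscr T_0}Y_w-K\sum_{i=0}^j\big(2^{-\gamma i/4}\#\mathscr T_0+2^{i/2}\#\mathscr T_i\big).$$
Let $Z_j(v)$ be the positive part of the largest score of a tree of height $j$ with root $v$. We claim that $\mathbb EZ_j(v)\le C_0$ for all $j$ and $v$, if $K$ is large enough. This is clear for $j=0$.

The score of a tree with $l$ leaves is the sum of the scores of its child subtrees, less
$$K(2^{-\gamma j/4}l+2^{j/2})\ge Kl^{1-\gamma/2}.$$
To see this inequality, consider $l\le2^{j/2}$ and $l>2^{j/2}$ separately. Let $\xi_l$ be the largest such sum of child scores over trees with root $v$ and $l$ leaves. The inductive hypothesis gives $\mathbb E\xi_l\le C_0C_1\le K/2$. Using (3.3) with $q=6/\gamma$,
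$$\mathbb EZ_j(v)\le\sum_l\mathbb E\big(\xi_l-\mathbb E\xi_l-\tfrac12Kl^{1-\gamma/2}\big)_+\le CK^{1-q}\sum_ll^{-2}.$$
This proves the claim.

We apply the claim to the forest of Step 1, and use (3.1). The expected sum of $Y_w$ over its leaves, on $\mathscr E$, is at most
$$C+C/a+C\sum_j2^{j/2}/a_j\le C/a.$$
Each set $\{x:w_0(x)=w\}$ has area at most $Ca$, and the result follows. □

### 3.2 Regular samples

Choose a family $\mathscr B$ of centred ellipses of area $k/n$ that is maximal among those separated by a small constant in the above metric. It has two properties:

- every centred ellipse $E$ of this area satisfies $E/1.1\subseteq B\subseteq1.1E$ for some $B\in\mathscr B$;
- for such an $E$, at most $C_\lambda$ members of $\mathscr B$ lie in $\lambda E$.

Let $A\ge1$ be an integer, $x\in Q$ and $B\in\mathscr B$. A sample in the support of $f_0$, with fit $\psi$, is *$B$-regular at $x$* if

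1. $d_H(e^{-\psi},f_0)\le\rho_n$;
2. $B\not\subseteq D_0(\psi,x)$, and $6B\subseteq D_h(\psi,x)\subseteq20B$ for some $h\in(0,\tau]$;
3. $\operatorname{disc}(x+4000B)\le Am$;
4. the mean of $|e^{-\psi/2}-f_0^{1/2}|$ over $x+4000B$ is at most $\tau$.

We refer to these conditions as (R1)–(R4).

**Proposition 3.2.** *Consider the set of $x\in Q$ at which $|D_0(x)|<k/n$ but the sample is not $B$-regular for any $B\in\mathscr B$. Its expected area on $\mathscr E$ is at most $C/A+o(1)$.*

*Proof.* Let $|D_0(x)|<k/n$. The John ellipse of $D(x,a)$ has area between $50k/n$ and $100k/n$, and its $\sqrt2$-dilate contains $D(x,a)$. So $6B\subseteq D(x,a)\subseteq20B$ for some $B\in\mathscr B$. Comparison of areas gives $B\not\subseteq D_0(x)$.

Next we bound the height. With $r=a^{1/2}$, the convex hull of $\pm re_1,\pm re_2$ has area $2a$. Thus
$$h(x,a)\le\Delta_\psi(re_1)+\Delta_\psi(re_2).$$
Replacing $\psi$ by $\psi_0$ changes the right side by $O(\rho_n)=o(\tau)$ in $L_1(Q)$.

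In case (a), the resulting function has integral $O(r^2)=o(\tau)$ over $Q$. This follows by integrating along lines, since $\psi_0$ is Lipschitz near $Q$. In case (b), the function vanishes outside a set of area $O(r)=o(1)$. In both cases, (R2) fails only on a set of area $o(1)$.

By Proposition 3.1, (R3) fails on a set of expected area at most $C/A$.

Finally, $x+4000B$ lies in a rectangle with dyadic side lengths and area at most $C|B|$. There are $O(\log n)$ possible pairs of side lengths, each with ratio $O(n)$. By (K4), the associated maximal function of $|e^{-\psi/2}-f_0^{1/2}|$ has $L_2$ norm $O(\rho_n\log n)=o(\tau)$. So (R4) fails only on a set of area $o(1)$. □

## 4 Moving the observations

Fix $A$ and $\epsilon\in(0,1/4)$, and put $\delta=\epsilon/(4000A)$. Terms $o(\cdot)$ may depend on $A$ and $\epsilon$, but are uniform in $k$, $x$, $B$ and the sample.

Fix $x\in Q$ and take it as the origin. When discussing $B\in\mathscr B$, we use linear coordinates in which $B$ is the unit disc; areas and densities keep their original meaning. Write
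$$\omega_\chi(r)=\max_{y\in rB}\Delta_\chi(y),$$
so that $\omega_\chi(\lambda r)\le\lambda\omega_\chi(r)$ for $\lambda\le1$.

### 4.1 Three kinds of move

An *$(r,v)$-spread* replaces two observations $y,z\in rB$ by $y+v$ and $z-v$. The *effect* of a move on $\chi$ is the resulting change in $\chi[X]$.

**Lemma 4.1.** *Let $\chi$ be convex and finite on $2rB\cup\{\pm2v\}$. The effect of an $(r,v)$-spread on $\chi$ lies between $2\Delta_\chi(v/2)-2\omega_\chi(r)$ and $\frac12\Delta_\chi(2v)+\omega_\chi(2r)$.*

*Proof.* The effect on affine functions is zero, so assume that $\chi\ge0=\chi(0)$. Convexity gives
$$2\chi(v/2)-\Delta_\chi(y)\le\chi(y+v)-\chi(y)\le\tfrac12\chi(2v)+\tfrac12\chi(2y).$$
Add the corresponding inequalities for $z$ and $-v$. □

A *round move* consists of a $(1/10,3e_1)$-spread and a $(1/10,3e_2)$-spread. Since $B$ lies in the convex hull of $\pm1.5e_1,\pm1.5e_2$,
$$\omega_\chi(1)\le\text{effect}\le2\omega_\chi(6).\tag{4.1}$$

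A *long move* is a $(1/10,v)$-spread with $v\in\mathscr V$, where $\mathscr V$ is a fixed finite $1/4$-dense subset of the circle of radius $100$. It satisfies
$$2\Delta_\chi(v/2)-\tfrac15\omega_\chi(1)\le\text{effect}\le\tfrac12\Delta_\chi(2v)+\tfrac15\omega_\chi(1).\tag{4.2}$$

Let $u_i$ be the unit vector at angle $i\pi/8$. A *dispersal* consists of $2Am$ spreads with parameters $(\delta,200\delta u_i)$ for each $i=1,\dots,8$, all applied to distinct observations. It satisfies
$$0\le\text{effect}\le\epsilon m\,\omega_\chi(1).\tag{4.3}$$
Indeed, $2\sum_i\Delta_\chi(100\delta u_i)\ge2\omega_\chi(70\delta)\ge16\omega_\chi(\delta)$, and each spread has effect at most $202\delta\,\omega_\chi(1)$.

We write $X'$ for a result of applying a dispersal to $X$, and $\varphi$ for the fit of $X'$. If $X$ is $B$-regular, only interior points of its convex hull move, and they stay in the interior. So $X$ and $X'$ have the same hull.

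A $B$-regular sample is *$B$-critical* if, for some dispersal,
$$\Delta_\varphi(w)\le\omega_\varphi(1)\quad\text{for some }w\text{ with }\|w\|=1000.\tag{4.4}$$
We say that it has *type $0$* if, in addition, $\omega_\varphi(6)=0$. It has *type $v\in\mathscr V$* if $\omega_\varphi(6)>0$ and $\|v-w/10\|\le1/4$. Every critical sample has at least one type.

**Lemma 4.2.** *Let $X$ be $B$-regular, and let $X'$ be obtained by a dispersal. Then*
$$n\int_{4000B}(f_0-e^{-\varphi})_+=o(m).$$
*Moreover, $4B\subseteq Q'$, and $\psi_0$ is within $o(1/m)$ of an affine function on $4B$. If $X$ is critical of type $v\in\mathscr V$, the last two assertions hold for $4B\cup(\pm v+B/10)$.*

*Proof.* By Lemma 2.2(i), (4.3) and the optimality of $\varphi$,
$$n\,d_H^2(e^{-\varphi},e^{-\psi})\le\varphi[X]-\psi[X]\le\varphi[X']-\psi[X]\le\psi[X']-\psi[X]\le m\tau.$$
Thus $\varphi$ is admissible. Also, the mean of $|e^{-\varphi/2}-e^{-\psi/2}|$ over $4000B$ is at most $(m\tau/k)^{1/2}=o(1/m)$. By (R4) and (2.1), the mean of $|e^{-\varphi/2}-f_0^{1/2}|$ is $o(1/m)$ too. The first assertion follows because $f_0$ is bounded.

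We use an elementary fact. If a convex function $\chi$ has mean absolute value $\eta$ on a centrally symmetric convex body $F$, then
$$|\chi|\le C_\theta\eta\quad\text{on }\theta F,\qquad0<\theta<1.\tag{4.5}$$
For the upper bound, apply Jensen's inequality on $y+(1-\theta)F$. For the lower bound, average $\chi(y)\ge2\chi((y+z)/2)-\chi(z)$ over $z\in F$.

By Lemma 2.3, $5.5B\subseteq Q'$, and $\psi,\varphi,\psi_0$ are bounded on $Q'$. So $|\varphi-\psi|$ has mean $o(1/m)$ on $5.5B$, where $\psi$ is within $\tau$ of an affine function. By (4.5), $\omega_\varphi(5)=o(1/m)$.

Let $F=5B$, or $F=\operatorname{conv}(5B\cup\{\pm w\})$ in the critical case. Then $\Delta_\varphi=o(1/m)$ on $F$, so $0.9F\subseteq Q'$. Therefore $|\psi_0-\varphi|$ has mean $o(1/m)$ on $0.9F$. By (4.5), $\psi_0$ is within $o(1/m)$ of an affine function on $0.8F$, which contains the required sets. □

### 4.2 The cost of a move

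We now reverse the moves at random. Let $b_0=rB$ be the central disc, and let $b_i=b_0+v_i$, $1\le i\le s$, be the target discs. We consider a dispersal, or round moves, or round moves together with long moves for one $v\in\mathscr V$. In each case the discs are disjoint and $s\le16$.

Let $Y$ be an independent sample of size $n$ from $f_0$, and let $m_i\le2Am$. Choose $m_i$ of its observations in $b_i$ uniformly at random, and translate them by $-v_i$. Call the result $\tilde X$. It is undefined if some disc contains too few observations.

**Lemma 4.3.** *Let $\mathscr A$ be a measurable set of $B$-regular samples. If long moves for $v$ are used, suppose that all its members are critical of type $v$. Then*
$$\mathbb P(\tilde X\in\mathscr A)\ge c_{A,r}\,\mathbb P(X\in\mathscr A).$$

*Proof.* We may assume that $\mathscr A$ is non-empty. By (R3) and Lemma 2.3, a regular sample has enough observations in $\delta B$ for a dispersal, so Lemma 4.2 applies. Writing $p_i=P_0(b_i)$, it gives $np_i\ge cr^2k$ and
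$$f_0(y+v_i)/f_0(y)=\{1+o(1/m)\}\,p_i/p_0\qquad(y\in b_0).$$

Consider a sample in $\mathscr A$. By (R3), its counts satisfy $N_i=N(b_i)=np_i\{1+O_{A,r}(1/m)\}$. Put $M=\sum_im_i$, and sum over the possible sets of translated indices. At this sample, the density of $\tilde X$ with respect to $P_0^n$ is
$$\frac{N_0!}{(N_0-M)!}\prod_{i=1}^s\frac{N_i!}{(N_i+m_i)!}\Big(\frac{p_i}{p_0}\Big)^{m_i}\cdot\{1+o(1/m)\}^M=\{1+O_{A,r}(1/m)\}^M.$$
This is bounded below, since $M\le32Am$. □

### 4.3 Creating a cell

**Proposition 4.4.** *If $X$ is $B$-regular but not $B$-critical, then every dispersal gives*
$$6\delta B\subseteq D_0(\varphi)\subseteq1000B.$$

*Proof.* As (4.4) fails, $D_h(\varphi)\subseteq1000B$ for every $h\le\omega_\varphi(1)$. It remains to show that $h=\omega_\varphi(6\delta)$ is zero. Suppose that it is positive.

Then $D_h(\varphi)$ contains $6\delta B$ and has a boundary point in $6\delta B$. So it lies in a centred strip of half-width $6\delta$. Lemma 2.5 gives a function $g=(\ell-\varphi)_+\le3h$ that is at least $h/2$ on $\delta B$. It vanishes outside $4000B$, and outside a centred strip of half-width $24\delta$.

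Since $25/200<\sin(\pi/16)$, this strip meets the discs $\pm200\delta u_i+\delta B$ for at most one $i$. The dispersal moves $32Am$ observations out of $\delta B$, and at most $4Am$ of them land where $g>0$. Therefore
$$g[X']-g[X]\le-16Amh+12Amh=-4Amh.$$
The upper level sets of $g$ are convex. By (R3) and Lemma 4.2,
$$g[X]\le n\int gf_0+3Amh\le n\int ge^{-\varphi}+3Amh+o(m)h.$$
Hence $g[X']<n\int ge^{-\varphi}$, contradicting Lemma 2.2(ii). □

### 4.4 Critical samples are rare

**Proposition 4.5.** *There is a constant $C_A$, not depending on $\epsilon$, such that*
$$\sum_{B\in\mathscr B}\mathbb P(X\text{ is }B\text{-critical})\le C_A(\epsilon+1/m).$$

*Proof.* Start from one sample $Y$ drawn from $f_0$. For each $B$ and each type $v\in\{0\}\cup\mathscr V$, order the observations in the relevant target discs at random. For $0\le t\le m$, form $X^{B,v,t}$ by reversing $2m-t$ round moves and, if $v\ne0$, also $t$ long moves. In each disc, use the first observations in the chosen order.

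Call the triple $(B,v,t)$ *active* if $X^{B,v,t}$ is $B$-critical of type $v$. By Lemma 4.3 with $r=1/10$, the expected number of active triples is at least $c_A(m+1)$ times the sum in the statement. We show that there are never more than $C(\epsilon m+1)$ active triples.

For an active triple, the hull of $X^{B,v,t}$ contains $6B$, and by (4.4) it contains $\pm w$. All discs used are therefore in its interior, and it equals the hull of $Y$. Thus all fits below have the same domain, and are finite wherever (4.1)–(4.3) require. When $v\ne0$, we have $2v\in\operatorname{conv}(B\cup\{w\})$, so
$$\Delta_\varphi(2v)\le\omega_\varphi(1).\tag{4.6}$$

*Step 1: for fixed $B$ and $v$, active values of $t$ differ by at most $\epsilon m$.* Let $t_1<t_2$ be active, and put $s=t_2-t_1$. Denote the two samples by $U_i$, and their fits by $\psi_i$. Let $U_i'$ be the dispersed samples that witness criticality, with fits $\varphi_i$.

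If $v=0$, then $U_2$ is obtained from $U_1$ by $s$ round moves. By (4.1), (4.3) and the optimality of $\psi_2$ and $\varphi_1$,
$$(s-\epsilon m)\,\omega_{\psi_2}(1)\le\psi_2[U_2]-\psi_2[U_1']\le\varphi_1[U_2]-\varphi_1[U_1']=0.$$
The last equality holds because $\varphi_1$ is affine on $6B$. By (R2), $\omega_{\psi_2}(1)>0$, so $s\le\epsilon m$.

If $v\ne0$, then $U_1$ is obtained from $U_2$ by making $s$ long moves and reversing $s$ round moves. By (4.1), (4.2) and (4.6), the total effect on $\varphi_2$ is at most zero.

Let $h$ be the height in (R2) for $\psi_1$. Then $\omega_{\psi_1}(6)\le h$ and $\Delta_{\psi_1}(v/2)\ge50h/20$. So each long move has effect at least $4h$ on $\psi_1$, and each round move has effect at most $2h$. By (4.3) and optimality,
$$(2s-\epsilon m)h\le\psi_1[U_1]-\psi_1[U_2']\le\varphi_2[U_1]-\varphi_2[U_2']\le0.$$
Again $s\le\epsilon m$.

*Step 2: only boundedly many ellipses occur in active triples.* By Lemma 2.3, there are finitely many active triples. Fix a witnessing dispersal for each, and choose the triple $(B,v,t)$ for which the dispersed sample has the smallest value of $\varphi[U']$. Denote its samples by $U,U'$, and their fits by $\psi,\varphi$.

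Take any active triple, with ellipse $\tilde B$ and dispersed sample $\tilde U'$. For both $\chi=\psi$ and $\chi=\varphi$, our choice gives
$$\chi[\tilde U']\ge\varphi[U']\ge\varphi[U]\ge\chi[U].\tag{4.7}$$

Put $H_\chi=\max\{\omega_\chi(6),\Delta_\chi(2v)\}$, in the coordinates of $B$. The sample $Y$ is obtained from $U$ by at most $2m$ round moves and at most $m$ long moves. Thus
$$\chi[Y]-\chi[U]\le6mH_\chi.$$
In the coordinates of $\tilde B$, it is obtained from $\tilde U'$ by undoing a dispersal, and then making at least $m$ round moves and at most $m$ long moves. Thus
$$\chi[Y]-\chi[\tilde U']\ge(1-\tfrac15-\epsilon)\,m\max_{\tilde B}\Delta_\chi\ge\tfrac12m\max_{\tilde B}\Delta_\chi.$$
Combining these inequalities with (4.7), we obtain
$$\tilde B\subseteq12\{D_{H_\psi}(\psi)\cap D_{H_\varphi}(\varphi)\}.\tag{4.8}$$
If $v=0$, then (R2) gives $\tilde B\subseteq240B$.

Suppose that $v\ne0$. By (4.6), $H_\varphi=\omega_\varphi(6)>0$. So $D_{H_\varphi}(\varphi)$ has a boundary point in $6B$, and lies in a strip $\{|\nu^Ty|\le6\}$ for a unit vector $\nu$. It contains $w$, so $|\nu^Tw|\le6$.

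By (R2), $H_\psi=\Delta_\psi(2v)>0$. So $2v$ is a boundary point of $D_{H_\psi}(\psi)$. If $\nu'$ is an outer unit normal there, this section lies in $\{|\nu'^Ty|\le200\}$. It contains $6B$, so $\nu'^T(2v)\ge6$, and therefore $\nu'^Tw\ge27$.

It follows that $\|\nu'\pm\nu\|\ge21/1000$. The two strips thus meet at an angle bounded away from zero, and (4.8) gives $\tilde B\subseteq CB$. Only boundedly many members of $\mathscr B$ satisfy this inclusion.

The number of types is fixed, so Steps 1 and 2 give the required count. □

## 5 Proof of the main theorem

*Proof of Theorem 2.1(a) and (b).* Let $\alpha_n(x)=n|D_0(\psi,x)|$, with $\alpha_n(x)=0$ if $x$ is not in the interior of the hull. Fix $x\in Q$, a scale $k$ and $B\in\mathscr B$.

Apply Lemma 4.3 to a reversed dispersal. If $\tilde X$ is $B$-regular and not $B$-critical, then Proposition 4.4 describes the fit of $Y$. Hence
$$\mathbb P(X\text{ is }B\text{-regular, not }B\text{-critical})\le C_{A,\epsilon}\,\mathbb P\big(6\delta B\subseteq D_0(\psi,x)\subseteq1000B\big).$$
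For any sample, the last event holds for at most $C_{A,\epsilon}$ members of $\mathscr B$. Summing over $B$ and using Proposition 4.5,
$$\mathbb P(X\text{ is }B\text{-regular for some }B)\le C_A\epsilon+o(1)+C_{A,\epsilon}\,\mathbb P\big(\delta^2k\le\alpha_n(x)\le10^6k\big).$$

Integrate over $Q$ and apply Proposition 3.2. For every $k\in[k_-,k_-\log n]$, this gives
$$\mathbb E\,|\{x\in Q:\alpha_n(x)<k_-\}|\le\frac CA+C_A\epsilon+o(1)+C_{A,\epsilon}\int_Q\mathbb P\big(\delta^2k\le\alpha_n(x)\le10^6k\big)\,dx.$$

We can choose an unboundedly growing number of scales for which the intervals $[\delta^2k,10^6k]$ are disjoint. Averaging over them makes the last term $o(1)$. Letting $n\to\infty$, then $\epsilon\to0$, and then $A\to\infty$, we conclude that
$$\mathbb E\,|\{x\in Q:\alpha_n(x)<k_-\}|\to0.\tag{5.1}$$

Let $\mathscr C$ be the collection of cells with $P_0$-probability at least $k_-/(n\log n)$. Then $\#\mathscr C\le(n\log n)/k_-$. This bound equals $n^{1/3}\log^9n$ in case (a), and $\log^{13}n$ in case (b).

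Suppose that $\mathscr E$ holds, $x\in Q$ and $\alpha_n(x)\ge k_-$. The fit is affine on $x+D_0(x)$, so this set lies in one cell. Since $x+D_0(x)/2\subseteq Q'$, that cell has probability at least $ck_-/n$, and so belongs to $\mathscr C$. By (5.1), the interiors of the cells in $\mathscr C$ cover $Q$ up to a set of probability $o_p(1)$. By (K2),
$$\sum_{S\in\mathscr C}N(Q\cap\operatorname{int}S)\ge nP_0(Q)-o_p(n)-\#\mathscr C\operatorname{disc}(Q)=nP_0(Q)-o_p(n).$$

The collection $\mathscr C$ does not depend on $Q$, and $P_0(Q)$ can be arbitrarily close to one. This proves the covering assertions.

An observation in the interior of a cell is not a knot, so there are $o_p(n)$ knots. The cells can be triangulated without new vertices. By Euler's formula, their number is at most twice the number of knots. □

*Proof of Theorem 2.1(c).* Let $S$ be a cell with $|S\cap G|>0$, and let $z+F$ be the John ellipse of $S\cap G$. Then $|F|\ge|S\cap G|/4$.

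On $z+F$, the function $\psi_0-\psi$ is convex, and its second difference at $z$ in direction $y$ is at least $2\alpha\|y\|^2$. Some $y\in F/2$ has $\|y\|^2\ge c|F|$. By (4.5),
$$\int_{S\cap G}|\psi_0-\psi|\ge c\alpha\,|S\cap G|^2.$$
With probability tending to one, $\psi$ is uniformly bounded on $G$. So (K1) gives $\sum_S|S\cap G|^2=O_p(n^{-1/3}\log^{1/2}n)$.

By the Cauchy–Schwarz inequality, any collection of at most $n^{1/3}/\log n$ cells covers an area $O_p(\log^{-1/4}n)$ of $G$, uniformly over collections. The number of observations in this part of $G$ is at most $o_p(n)+n^{1/3}\operatorname{disc}(G)$, which is $o_p(n)$ by (K2). □

## 6 Conclusion

For a sample from any bivariate log-concave density, a vanishing proportion of the observations are knots of the estimator. For Gaussian and other strongly log-concave densities, the number of affine pieces needed to contain nearly all the data is $n^{1/3}$, up to logarithmic factors.

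We have not determined the order of the total number of cells. The region left over in Theorem 2.1(a) may contain many small cells, and we know only that there are $o_p(n)$ of them. We also make no claim for $d\ge3$, since Proposition 4.4 relies on the planar discrepancy bound (K2).

## References

F. Balabdaoui, K. Rufibach and J. A. Wellner. Limit distribution theory for maximum likelihood estimation of a log-concave density. *Annals of Statistics*, 37:1299–1331, 2009.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33:514–560, 2005.

L. A. Caffarelli. Boundary regularity of maps with convex potentials II. *Annals of Mathematics*, 144:453–496, 1996.

A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 99:1–22, 1977.

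J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten. Greedy lattice animals I: upper bounds. *Annals of Applied Probability*, 3:1151–1169, 1993.

M. Cule. *Maximum likelihood estimation of a multivariate log-concave density*. PhD thesis, University of Cambridge, 2009.

M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society Series B*, 72:545–607, 2010.

L. Dümbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, 15:40–68, 2009.

L. Dümbgen, R. Samworth and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 39:702–730, 2011.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

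O. Y. Feng, A. Guntuboyina, A. K. H. Kim and R. J. Samworth. Adaptation in multivariate log-concave density estimation. *Annals of Statistics*, 49:129–153, 2021.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44:2756–2779, 2016.

G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28:1083–1104, 2000.

C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *Journal of Statistical Physics*, 26:613–628, 1981.

E. Robeva, B. Sturmfels and C. Uhler. Geometry of log-concave density estimation. *Discrete and Computational Geometry*, 61:136–160, 2019.

R. T. Rockafellar. *Convex analysis*. Princeton University Press, 1997.

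A. W. van der Vaart and J. A. Wellner. *Weak convergence and empirical processes*. Springer, 1996.
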